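# Necessary Conditions for Efficient Sketched Subspace Clustering

Claude

*Autonomous unpublished manuscript*

***Abstract*— A sketch can retain everything needed to cluster a dataset and still put the clustering out of computational reach. Pimentel-Alarcón, Balzano and Nowak showed that $r+1$ rows of a sketch determine the clustering of generic points on $K$ subspaces of dimension $r$. They asked whether their assumptions also admit a polynomial-time algorithm. Under two established forms of the learning parity with noise assumption, we show that in the real-number model they do not, even with many more rows or columns. First, with $r+1$ columns per subspace, every polynomial-time algorithm needs $\Omega(r\log K)$ rows. This is the order that sparse subspace clustering uses under stronger conditions. Second, no polynomial number of i.i.d. columns makes $r+o(\log K)$ rows sufficient. Both bounds hold for noiseless data on independent subspaces, which are easy to cluster before sketching. They rule out even finding $r+1$ columns of one subspace with inverse polynomial probability.**

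## I. Introduction

Subspace clustering (SC) asks us to group the columns of a $d\times n$ matrix $\mathbf X$ according to which of $K$ unknown $r$-dimensional subspaces contains them. For large datasets one would like to do this from a sketch with $\ell\ll d$ rows.

Pimentel-Alarcón, Balzano and Nowak [1] proved that $\ell=r+1$ rows are necessary and sufficient in principle. They only require that each subspace contribute at least $r+1$ generic columns, but their algorithm searches over all sets of $r+1$ columns. Sparse subspace clustering (SSC) [2] is efficient, and is known to succeed with $\mathcal O(r\log(rK^2)+\log n)$ rows under conditions on angles, coherence and the spread of the columns [3]. The authors of [1] pointed out this gap, and asked whether a polynomial-time algorithm can do without those conditions.

Existing hardness results do not answer the question. Worst-case reductions [5]–[7] produce sets of inputs of measure zero, which genericity excludes. The distinction matters: lattice reduction solves symmetric mixtures of two noiseless regressions from $r+1$ Gaussian samples [10]. Statistical query bounds [8] and low-degree bounds can be bypassed on data with exact linear structure [11]–[13]. The cryptographic hardness of continuous mixtures in [9] requires noise.

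In this paper we prove lower bounds for data that are both generic and noiseless. They apply to every algorithm that performs polynomially many arithmetic operations and comparisons. With $K$ polynomially related to $r$, they read as follows.

| Columns per subspace | Rows that determine the clustering [1] | Rows an efficient algorithm needs |
|---|---|---|
| $r+1$ | $r+1$ | $\Omega(r\log K)$ |
| any larger polynomial, i.i.d. | $r+1$ | $r+\Omega(\log K)$ |

The proofs have two ingredients. The first is a real linear code whose words, taken modulo 1, look uniformly random to any polynomial number of digits. Their integer parts are bounded by a constant, so they can be concealed in the cluster labels. The second is a test that watches an algorithm run and detects whether its input is very close to a point where it would discover a linear dependency. Together they turn a clustering algorithm into an attack on the code.

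### Organization of the paper

Section II describes the model and states our results. Section III discusses their scope and their relation to known algorithms. Section IV contains the proofs.

## II. Model and main results

Let $S^1,\dots,S^K$ be distinct $r$-dimensional subspaces of $\mathbb R^d$, and let $\mathbf X^k$ contain the columns of $\mathbf X$ drawn from $S^k$. The columns are presented in uniformly random order. Assume:

**A1** The columns are independent, and each column of $\mathbf X^k$ has an absolutely continuous law on $S^k$.

**A2** Each $\mathbf X^k$ has more than $r$ columns.

**A3** The algorithm draws a matrix $\mathbf G\in\mathbb R^{\ell\times d}$ of rank $\ell$ without seeing the data, and then receives $\mathbf{GX}$.

Algorithms are real-number machines [14] with rational constants. In one step they may add, subtract, multiply, divide, test a sign, or draw a uniform number from $[0,1]$. We may assume that they test every divisor before using it. An algorithm is *efficient* if it always halts within $\mathrm{poly}(d,n)$ steps.

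Thus **A3** covers row subsampling and the rows of a generic rotation, as in [1], generated from rationally parametrized angles. It also covers Gaussian sketches, up to exponentially small total variation.

An algorithm *succeeds* if it names $r+1$ distinct columns of the same $\mathbf X^k$. Exact clustering implies success. We call the subspaces *admissible* if they are distinct and, when $d\ge Kr$, independent. Without sketching, independent subspaces can be clustered by elementary linear algebra [4].

Our results rest on learning parity with noise (LPN). Let $\mathbf A\in\mathbb F_p^{m\times\lambda}$ be a random matrix and let $\mathbf s\in\mathbb F_p^\lambda$ be uniform. Let the entries of $\mathbf e$ be independent, each uniform with probability $\eta$ and zero otherwise. LPN is *hard for* $\mathbf A$ if no distinguisher with $\mathrm{poly}(\lambda)$ time and advice can tell $(\mathbf A,\mathbf{As}+\mathbf e)$ from $(\mathbf A,\text{uniform})$ with non-negligible advantage.

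**A4** For every integer $b\geq1$ there are constants $\delta>0$ and $w$ such that, with $m=\lambda^b$ and $\eta=\lambda^{-\delta}$, LPN is hard for

(i) uniform matrices over $\mathbb F_p$, for every sequence of primes $p$ with $\mathrm{poly}(\lambda)$ bits, and

(ii) some distribution of matrices over $\mathbb F_2$ with at most $w$ ones per row, samplable with polynomial time and advice.

Part (i) is LPN over large fields [15], [16]. Part (ii) is sparse LPN [17]–[19].

**Remark 1.** *The distinguishers in **A4** are machines of the same kind as the algorithm. If the algorithm is strongly polynomial, meaning that its intermediate values have polynomial bit length on rational inputs and rational random numbers, then hardness against ordinary Boolean circuits suffices.*

We now describe the two ingredients. Consider a deterministic machine with input $\mathbf f\in\mathbb R^N$ and arbitrary fixed real parameters. Its *path* is the sequence of outcomes of its sign tests. Along a given path, every computed quantity is a rational function of $\mathbf f$.

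**Definition 1.** *An input $\mathbf f$ is* critical *if some quantity tested on its path vanishes at $\mathbf f$ but is not identically zero.*

Critical inputs have measure zero. A machine that finds and checks a linear dependency, one that fails for other values of $\mathbf f$, is running on a critical input.

**Example 1.** *A machine that tests $g(\mathbf f)=\|\mathbf f-\mathbf f^\star\|_2^2$ follows the same path at every $\mathbf f\ne\mathbf f^\star$. Its outputs therefore do not reveal that $\mathbf f^\star$ is nearby. Its intermediate values do. At distances from $\mathbf f$ much larger than $\|\mathbf f-\mathbf f^\star\|_2$, moving four times as far multiplies $g$ by about 16.*

The next lemma shows that such a signal is always present, although the tested functions may have exponential degree.

**Lemma 1.** *There are an absolute integer constant $C$ and a randomized test with the following property. Suppose the machine makes at most $T\ge\max(N,C)$ steps, and let $\epsilon=2^{-CT^2}$. The test takes $\mathrm{poly}(T)$ steps, and:*

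*(a) if $\mathbf f$ is not critical but lies within $\ell_\infty$ distance $\epsilon$ of a critical input, it accepts with probability at least $3/8$;*

*(b) if $\mathbf f$ is uniform on $[0,1]^N$, it accepts with probability at most $2^{-T}$.*

Next we construct the code. Fix $m=\lambda^b$ and a polynomially bounded precision $M$. Choose primes $p_1,p_2,\dots$, with products $R_j=p_1\cdots p_j$, as follows.

- For $j\le B:=2\lceil\log_2\lambda\rceil+4$, let $p_j=2$.
- For $j>B$, let $p_j$ be a prime in $[\sqrt{R_{j-1}}/2,\sqrt{R_{j-1}}]$.

Stop at the first $J\ge B$ with $R:=R_J\ge2^M$. Since $R_j\ge R_{j-1}^{5/4}$ for $j>B$, we have $J=\mathcal O(\log\lambda)$.

Draw independent matrices $\mathbf A^j$ as in **A4**, sparse for $j\le B$ and uniform for $j>B$. Regard their entries as integers in $[0,p_j)$, and put

$$\boldsymbol\Phi:=[\,\mathbf A^1/R_1\ \cdots\ \mathbf A^J/R_J\,]\in\mathbb R^{m\times J\lambda}.$$

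To draw a *codeword* $\mathbf u\in[0,1)^m$, choose independent uniform secrets $\mathbf s^{j,\rho}\in\{0,\dots,p_j-1\}^\lambda$ for $j\le J$ and $0\le\rho\le\lambda$. Choose also independent indices $\rho_{ij}\in\{0,\dots,\lambda\}$ with $\mathsf P(\rho_{ij}\ge\rho)=\eta^\rho$. Writing $\mathbf A^j_i$ for row $i$ of $\mathbf A^j$, set

$$x_i:=\sum_{j=1}^J\frac{\langle\mathbf A^j_i,\mathbf s^{j,\rho_{ij}}\rangle}{R_j},\qquad t_i:=\lfloor x_i\rfloor,\qquad u_i:=x_i-t_i.\tag{1}$$

All arithmetic in (1) is over the reals.

**Lemma 2.** *Always $0\le x_i<w+1$. Under **A4**, given $\boldsymbol\Phi$, polynomially many independent codewords are indistinguishable from independent uniform elements of $\{0,\frac1R,\dots,1-\frac1R\}^m$.*

Each entry of a codeword thus has $M$ pseudorandom bits, while its integer part has only $\mathcal O(1)$ bits. Assigning $r$ columns to a cluster conceals about $r\log K$ bits. That is enough for the integer parts of a codeword of length $\Omega(r\log K)$, which leads to our main result.

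**Theorem 1.** *Let **A4** hold. There is a constant $c>0$ such that, for every integer $\alpha\ge2$ and every efficient algorithm obeying **A3**, the following is true for all large $r$. Suppose*

$$r^{1/\alpha}\le K\le r^\alpha,\qquad r<\ell\le c\,r\log K,\qquad \ell\le d\le r^{2\alpha}.$$

*Then there are admissible subspaces and column laws satisfying **A1**-**A2**, with $r+1$ columns per subspace, on which the algorithm succeeds with probability less than $r^{-\alpha}$.*

In Theorem 1, columns of the same subspace may have different laws. For a guarantee that holds with probability 1, as in [1], this makes no difference.

**Corollary 1.** *In the setting of Theorem 1, there are admissible subspaces on which the algorithm fails with positive probability when the columns are i.i.d. standard Gaussian on each subspace.*

Indeed, the joint law in Theorem 1 is absolutely continuous with respect to this Gaussian law.

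Our second result shows that abundant data do not make $r+1$ rows sufficient.

**Theorem 2.** *Let **A4** hold. For every integer $\alpha\ge2$ there is $c_\alpha>0$ such that, for every efficient algorithm obeying **A3**, the following is true for all large $r$. Suppose*

$$r^{1/\alpha}\le K\le\sqrt r,\quad r<\ell\le r+c_\alpha\log K,\quad r^2\le n\le r^\alpha,\quad \ell\le d\le r^{2\alpha}.$$

*Then there are admissible subspaces, with one absolutely continuous law on each, such that the algorithm succeeds with probability less than $r^{-\alpha}$ on $n$ i.i.d. columns from the equally weighted mixture of these laws.*

Here every subspace receives at least $n/(2K)$ columns with overwhelming probability, far more than **A2** requires.

## III. About these bounds and known algorithms

**Known algorithms.** Theorem 2 needs $K$ to grow. For fixed $K$, generalized PCA [21] is efficient with $r+1$ rows and $\mathcal O(r^K)$ columns. Polynomial lifting also works for larger $K$, given enough columns, when the lifted subspaces are independent [22]. Other algorithms exploit distributional assumptions, for centered Gaussian mixtures [23] and for mixtures of linear regressions [24]. Theorem 2 shows that genericity alone does not support a guarantee that is polynomial in both $r$ and $K$.

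**Origins of the method.** Studying the rational functions tested along the path of a generic input is classical [14]. Reading the integer part of a linear form as a mixture label comes from continuous LWE [9]. Treating LPN one digit at a time is familiar from reductions over $\mathbb Z_{2^k}$ [20]. In (1) the digits grow geometrically in length, so $M$ bits need only $\mathcal O(\log\lambda)$ layers. This lets the precision exceed the running time of the algorithm while $r$ and $K$ stay fixed.

**What is not proved.** The hard laws depend on the running time $T$ of the algorithm, and have structure at scale $2^{-\mathrm{poly}(T)}$. We therefore do not exclude algorithms whose number of steps also grows with the logarithm of a condition number, a quantity that **A1**-**A2** leave unbounded. Our model has no unit-cost rounding or root extraction. Numerical routines are covered when run for polynomially many iterations.

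Theorem 1 has the order of the bound in [3], but that bound uses stronger assumptions. We do not claim that $\mathcal O(r\log K)$ rows suffice under **A1**-**A2**.

Finally, a cluster with $n_k$ columns imposes $(\ell-r)(n_k-r)$ equations on the sketch. Our theorems treat the two ends of the range $(\ell-r)(n_k-r)\lesssim n_k\log K$. The intermediate cases remain open.

## IV. Proofs

### Proof of Lemma 1

Let $\Delta=2^T$. Write each quantity on a path as $P/Q$, using the usual rules for fractions without cancellation. By induction, $P$ and $Q$ have degree at most $\Delta$, and $Q$ is a product of numerators of earlier divisors.

The test draws $\mathbf v$ uniformly from $[-1,1]^N$ and $\xi$ uniformly from $[4,5]$. It runs the machine at $\mathbf f$ and at

$$\mathbf f_s:=\mathbf f+\epsilon2^s\xi\mathbf v,\qquad s=0,\dots,C_2T^2.$$

It accepts if two runs follow different paths, or if some tested quantity $g$ satisfies $|g(\mathbf f_{s+2})|\ge2|g(\mathbf f_s)|>0$ for some $s$. The absolute constants $C_0,C_1,C_2,C$ are chosen in that order.

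*A fact in one variable.* Let $P,Q$ be nonzero univariate polynomials of degree at most $\Delta$. Suppose $P$ has a complex root with $|z|\le1$, and $Q$ has none with $|z|\le\Lambda:=\Delta^{C_1}$. We claim that for some integer $0\le s\le C_1T$, the function $g=P/Q$ satisfies

$$\mathsf P_\xi\big(|g(2^{s+2}\xi)|\ge2|g(2^s\xi)|\big)\ge\tfrac34.\tag{2}$$

Put $\psi(z)=\log|(4\xi-z)/(\xi-z)|$. For $|z|\le1$ we have $\psi(z)\ge\log3$. For $|z|\ge1$ we have $\mathsf E|\psi(z)|\le C_0/|z|$. This follows from Taylor expansion when $|z|\ge40$, and from local integrability of the logarithm otherwise.

Choose an absolute constant $\beta>0$ so small that

$$\sum_{i\ge1}C_02^{1-i}\big((1+\beta)^i-1\big)\le\tfrac1{20}.$$

Let $\nu(x)$ count the roots of $P$ of modulus at most $x$, with multiplicity. Choose an integer $s\ge0$ that maximizes $\nu(2^s)(1+\beta)^{-s}$, and put $\nu_0=\nu(2^s)\ge1$. Then $(1+\beta)^s\le\Delta$, and $\nu(2^{s+i})\le(1+\beta)^i\nu_0$ for all $i\ge1$.

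The quantity $\log|g(2^{s+2}\xi)/g(2^s\xi)|$ is the sum of $\psi(z/2^s)$ over the roots of $P$, minus the same sum over the roots of $Q$. There are three contributions.

- The $\nu_0$ roots of $P$ with $|z|\le2^s$ contribute at least $\nu_0\log3$.
- The other roots of $P$ contribute at most $\nu_0/20$ in expected absolute value, by the choice of $\beta$.
- The roots of $Q$ contribute at most $C_0\Delta2^s/\Lambda\le1/20$ in expected absolute value, if $C_1$ is a large enough integer.

By Markov's inequality, with probability at least $3/4$ the total is at least $\nu_0(\log3-0.4)>\log2$. This proves (2).

*Part (a).* Let $P_1,\dots,P_q$ be, in order, the numerators of the tested quantities on the path of $\mathbf f$ that are nonzero at $\mathbf f$. The other tested quantities vanish identically, because $\mathbf f$ is not critical.

Some $P_j$ vanishes in the cube $\mathbf f+\epsilon[-1,1]^N$. Otherwise all these numerators, and hence all denominators, would keep their signs there. Every point of the cube would then follow the same path, and none would be critical.

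For this $j$, expand into homogeneous parts:

$$P_j(\mathbf f+\epsilon\mathbf x)/P_j(\mathbf f)=1+\sum_{i\ge1}H_i(\mathbf x).$$

Since the left side has a zero in $[-1,1]^N$, some $H_i$ has supremum norm at least $2^{-i}$ on that cube.

We use the Brudnyi–Ganzburg inequality [25]. If $H$ has degree at most $i$, $V\subset\mathbb R^N$ is a convex body and $\Omega\subset V$ has positive measure, then

$$\sup_V|H|\le\big(4N|V|/|\Omega|\big)^i\sup_\Omega|H|.$$

It implies that $|H_i(\mathbf v)|>(32N)^{-i}$ with probability at least $1/2$. Fix such a $\mathbf v$, and restrict all polynomials to the complex line $z\mapsto\mathbf f+\epsilon z\mathbf v$. If $z_0$ is a root of $P_j$ of least modulus, Vieta's formulas give $|H_i(\mathbf v)|\le(\Delta/|z_0|)^i$. Hence $|z_0|\le32N\Delta\le\Delta^2$.

Put $b_h=\Delta^2\Lambda^{q-h}$, and take the least $h$ for which $P_h$ has a root of modulus at most $b_h$. Such an $h$ exists, since $h=j$ qualifies. No earlier numerator has a root of modulus at most $\Lambda b_h$, so neither does the denominator $Q_h$.

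Now apply (2) to $(P_h/Q_h)(b_hz)$. The number $b_h$ is a power of two, and $\log_2b_h+C_1T+2\le C_2T^2$. Thus the two points in (2) are among those tested. With probability at least $3/4$ over $\xi$, either the paths differ or the required growth is observed. This proves (a).

*Part (b).* Fix $\mathbf v$ and $\xi$, and let $t$ be uniform on $[0,2^{-2T}]$. Replacing the uniform input $\mathbf f$ by $\mathbf f+t\mathbf v$ changes its law by at most $N2^{-2T}$ in total variation. It therefore suffices to bound the acceptance probability over $t$ for each fixed $\mathbf f$.

There are at most $3^T$ paths. Restrict all their tested numerators and denominators to the line $z\mapsto\mathbf f+z\mathbf v$, and discard those that vanish identically. The remaining polynomials have at most $2T6^T$ roots in total.

The test only visits parameters in $[t,t+L]$, where $L=5\epsilon2^{C_2T^2}$. For large $C$, with probability at least $1-2^{-2T}$, every root is farther than $100\Delta L$ from $t$. Then each remaining polynomial stays within relative error

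$$\big(1+\tfrac1{100\Delta}\big)^\Delta-1<0.011$$

of its value at $t$. All runs follow the same path, no tested quantity doubles, and the test rejects. The acceptance probability is at most $(N+1)2^{-2T}\le2^{-T}$. □

### Proof of Lemma 2

The layers $j\le B$ contribute at most $w\sum_j2^{-j}\le w$ to $x_i$. A layer $j>B$ contributes at most $\lambda p_j^2/R_j\le\lambda/\sqrt{R_{j-1}}$. The first of these bounds is at most $1/4$, and each subsequent one is at most half its predecessor. Hence $0\le x_i<w+1$.

Let $h^j_i=\langle\mathbf A^j_i,\mathbf s^{j,\rho_{ij}}\rangle$. We first show that, given $\mathbf A^j$, the vector $\mathbf h^j\bmod p_j$ is pseudorandom.

For $0\le\rho\le\lambda$, define hybrid $\rho$ by keeping the entries with $\rho_{ij}<\rho$ and replacing the others by independent uniform values. Hybrid 0 is uniform, and hybrid $\lambda$ is within total variation $m\eta^\lambda$ of the true law.

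Given an LPN challenge, choose which entries have index less than $\rho$ and generate them with secrets of our own. Copy the remaining entries from the challenge. A uniform challenge gives hybrid $\rho$. A noisy linear challenge gives hybrid $\rho+1$, because $\mathsf P(\rho_{ij}>\rho\mid\rho_{ij}\ge\rho)=\eta$. So consecutive hybrids are indistinguishable.

Now let $R_0=1$, let $\mathbf g^j$ be uniform on $(R_j^{-1}\mathbb Z/\mathbb Z)^m$, and consider

$$\mathbf g^j+\sum_{j'>j}\mathbf h^{j'}/R_{j'}\pmod1,\qquad j=0,\dots,J.\tag{3}$$

For $j=0$ this is a codeword, and for $j=J$ it is uniform on the grid.

Since $p_j/R_j=1/R_{j-1}$, the uniform vector $\mathbf g^{j-1}$ absorbs all multiples of $p_j$ in $\mathbf h^j$. In hybrid $j-1$ of (3) we may thus replace $\mathbf h^j$ by $\mathbf h^j\bmod p_j$ without changing the law. Replacing this residue by a uniform one is undetectable, and gives hybrid $j$.

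Finally, codewords can be sampled efficiently from $\boldsymbol\Phi$. One more hybrid argument therefore handles polynomially many of them. □

### Two reductions

Fix an efficient algorithm. To *run it on* a matrix $\mathbf Y\in\mathbb R^{\ell\times n}$, let it draw $\mathbf G$, draw $\mathbf E$ uniformly from $[0,1]^{d\times\ell}$, and give it $\mathbf{GEY}$ with the columns shuffled.

Let $T\ge\max(\ell n,C)$ be a polynomial bound on the steps needed to do this and then to compute and test the Gram determinant of the $r+1$ named columns of $\mathbf Y$. Determinants can be computed in polynomial time without division [26].

The bound $T$ counts real operations, so it does not depend on the precision of $\mathbf Y$. From now on we use the code with

$$M=CT^2+1,\qquad\text{and we put}\qquad\tau=R^{-3}.$$

**Lemma 3.** *Let $(k_i,\mathbf a_i)_{i\le n}$ be random labels and vectors in $\mathbb R^r$. Suppose that for almost all $\mathbf B^1,\dots,\mathbf B^K\in\mathbb R^{d\times r}$, the algorithm succeeds with probability at least $\gamma$ on the data $\mathbf B^{k_i}\mathbf a_i$. Let $\mathbf U^1,\dots,\mathbf U^K\in\mathbb R^{\ell\times r}$ have a joint density and be independent of $(k_i,\mathbf a_i)_{i\le n}$. Then the algorithm, run on the matrix with columns $\mathbf U^{k_i}\mathbf a_i$, succeeds with probability at least $\gamma$.*

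*Proof.* Take $\mathbf B^k=\mathbf{EU}^k+\sigma\mathbf N^k$, where $\sigma>0$ and the $\mathbf N^k$ have independent uniform entries. The hypothesis applies almost surely. The matrix $\mathbf{GE}$ is almost surely invertible, and

$$\mathbf{GB}^k=\mathbf{GE}\big(\mathbf U^k+\sigma(\mathbf{GE})^{-1}\mathbf{GN}^k\big).$$

Condition on everything except the $\mathbf U^k$. Translation is continuous in $L^1$, so the matrices in parentheses converge jointly in total variation to the $\mathbf U^k$ as $\sigma\to0$. Dominated convergence gives the claim. □

Almost every choice of the $\mathbf B^k$ spans admissible subspaces. Moreover, $\mathbf B^k\mathbf a$ is absolutely continuous on its subspace whenever $\mathbf a$ has a density.

**Lemma 4.** *Consider $\boldsymbol\Phi$, polynomially many codewords, and a random matrix $\mathbf Y$ with labeled columns. Suppose its entries are divided into* fixed *and* free *ones, and each free entry is matched to an entry of a codeword. Suppose the division, the matching and the fixed entries come from an efficient randomized procedure that sees only $\boldsymbol\Phi$. Assume that with probability at least $\gamma'$ all of the following hold:*

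*(i) the matching is injective, and each free entry is within $1/R$ of its match;*

*(ii) any $r+1$ columns with the same label are dependent, but become independent for some other values of the free entries;*

*(iii) the algorithm, run on $\mathbf Y$, succeeds.*

*Then the two distributions in Lemma 2 can be efficiently distinguished with advantage at least $\frac38\gamma'-2^{-T}$.*

*Proof.* The distinguisher runs the procedure, and rejects if the matching is not injective. It then fixes $\mathbf E$, the shuffle and the algorithm's random numbers. This defines a deterministic machine whose input is the vector of free entries. The machine runs the algorithm and tests the Gram determinant of the named columns, in at most $T$ steps.

The distinguisher forms $\mathbf f$ from the matched entries of its challenge, adding to each an independent uniform number in $[0,1/R]$. It applies the test of Lemma 1 at $\mathbf f$.

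If the challenge is uniform, then $\mathbf f$ is uniform on the unit cube and independent of the machine. The test accepts with probability at most $2^{-T}$.

Suppose the challenge consists of codewords and (i)–(iii) hold. At the true free entries of $\mathbf Y$, the tested Gram determinant vanishes, and by (ii) it is not identically zero. So those entries form a critical input. By (i), this input is within $2/R\le\epsilon$ of $\mathbf f$. Because of the added noise, $\mathbf f$ itself is almost surely not critical. The test then accepts with probability at least $3/8$.

It remains to justify Remark 1. Suppose the whole distinguisher takes $T'$ steps. Fix all its random numbers but one. As a function of that number, its answer can change only at the roots of at most $T'3^{T'}$ nonzero polynomials of degree at most $2^{T'}$. Rounding the random numbers to $4T'$ bits, one at a time, therefore changes the acceptance probability negligibly. For a strongly polynomial algorithm, the resulting distinguisher takes polynomially many bit operations. □

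### Proof of Theorem 1

Put $\gamma=r^{-\alpha}$. Suppose that for infinitely many $r$, with parameters as stated, the algorithm succeeds with probability at least $\gamma$ on every model allowed by the theorem.

Take $\lambda=\lceil\sqrt r\rceil$ and $b=3$, and keep only the first $\ell\le\lambda^3$ coordinates of the code. The constant $w$ does not depend on $\alpha$. Set $c=1/(30\log(w+1))$.

*A dictionary.* Divide the $\ell$ coordinates into blocks of size

$$g=\Big\lfloor\frac{\log K}{2\log(w+1)}\Big\rfloor,$$

the last possibly shorter. For large $r$ we have $\ell/g\le r/10$. Let $\mathcal D$ be the list consisting of:

- the $J\lambda$ columns of $\boldsymbol\Phi$;
- the $\ell$ canonical vectors;
- for each block, the at most $\sqrt K$ vectors supported on it with entries in $\{0,\dots,w\}$.

By (1), a codeword can be written as

$$\mathbf u=\boldsymbol\Phi\mathbf s+\mathbf e-\mathbf t,$$

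where $\mathbf s$ stacks the secrets $\mathbf s^{j,0}$, and $e_i=0$ unless some $\rho_{ij}\ne0$. So $\mathbf u$ is a combination of a subset $\mathcal T\subset\mathcal D$, with coefficients of magnitude at most $R$. This subset contains the columns of $\boldsymbol\Phi$, one vector per block, and the canonical vector of each coordinate with a nonzero index.

The number of such coordinates is binomial with mean at most $\ell J\eta=o(r)$. Also $J\lambda=o(r)$. Hence $|\mathcal T|\le r/4$ except with probability $e^{-\Omega(r)}$.

*A pool of columns.* Let $\mathbf u^1,\dots,\mathbf u^K$ be independent codewords, with subsets $\mathcal T_k$. We need a pool that supplies all of these subsets but is built without seeing them.

Draw $K$ further codewords from $\boldsymbol\Phi$, with subsets $\mathcal T'_k$. For $\mathbf h\in\mathcal D$, let $n_{\mathbf h}$ and $n'_{\mathbf h}$ count its occurrences in the two families. Put $3n'_{\mathbf h}+\lceil K^{1/4}\rceil$ copies of $\mathbf h$ in the pool.

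Given $\boldsymbol\Phi$, the two counts are independent binomials with a common mean $\mu$. Thus

$$\mathsf E\,e^{(n_{\mathbf h}-3n'_{\mathbf h})/2}\le\exp\big(\mu(e^{1/2}+e^{-3/2}-2)\big)\le1.$$

The probability that some $\mathbf h$ has fewer than $n_{\mathbf h}$ copies is therefore at most $|\mathcal D|e^{-K^{1/4}/2}$, which is negligible. Except with negligible probability, the size of the pool is at most

$$\tfrac34Kr+\lceil K^{1/4}\rceil|\mathcal D|=\tfrac34Kr+\mathcal O(K^{3/4}r\log K)\le Kr.$$

Pad it with zero vectors to exactly $Kr$ elements.

Give cluster $k$ its own copy of each element of $\mathcal T_k$, and distribute the remaining elements so that every cluster has exactly $r$. Outside a negligible event, we obtain matrices $\mathbf H^k\in\mathbb R^{\ell\times r}$ whose columns partition the pool, and vectors $\mathbf c^k$ with

$$\mathbf u^k=\mathbf H^k\mathbf c^k,\qquad\|\mathbf c^k\|_\infty\le R.$$

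*Making the data generic.* Condition on the preceding choices. Let

$$\mathbf U^k=\mathbf H^k+\tau\mathbf Z^k,\qquad[\,\mathbf C^k\ \ \tilde{\mathbf c}^k\,]=[\,\mathbf I\ \ \mathbf c^k\,]+\sigma\tilde{\mathbf Z}^k,$$

where $\mathbf Z^k$ and $\tilde{\mathbf Z}^k$ have independent uniform entries in $[0,1]$. The $r+1$ coefficient vectors of each cluster are independent and have densities. By Lemma 3, the algorithm succeeds with probability at least $\gamma$ when run on the clusters $\mathbf U^k[\,\mathbf C^k\ \ \tilde{\mathbf c}^k\,]$.

Replace $\mathbf U^k$ by $\mathbf U^k(\mathbf C^k)^{-1}$. Since $\mathbf U^k$ has a density, and linear changes of variables act continuously on $L^1$, this changes the joint law by $o(1)$ in total variation as $\sigma\to0$. The clusters become

$$\mathbf Y^k=[\,\mathbf U^k\ \ \ \mathbf U^k(\mathbf C^k)^{-1}\tilde{\mathbf c}^k\,].$$

*Applying Lemma 4.* Declare the first $r$ columns of every cluster fixed, and list them in the order of the pool. They are the pool elements with independent noise added, so they can be generated from $\boldsymbol\Phi$ alone.

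Declare the last column of cluster $k$ free, and match it to $\mathbf u^k$. As $\sigma\to0$ it tends to $\mathbf u^k+\tau\mathbf Z^k\mathbf c^k$, and

$$\|\tau\mathbf Z^k\mathbf c^k\|_\infty\le\tau rR\le\frac1{2R}.$$

This gives (i) with probability tending to 1. Condition (ii) holds almost surely, because $\mathbf U^k$ has rank $r<\ell$ and the last column is entirely free.

For small enough $\sigma$, Lemma 4 therefore applies with $\gamma'=\gamma/2$. Taking the dimensions and primes as advice, we obtain a distinguisher with inverse polynomial advantage for infinitely many $\lambda$. This contradicts Lemma 2. □

### Proof of Theorem 2

Again put $\gamma=r^{-\alpha}$, and suppose that for infinitely many $r$ the algorithm succeeds with probability at least $\gamma$ on every model allowed by the theorem.

Take $\lambda=\lceil r^{1/4}\rceil$ and $b=13\alpha$, so that $m\ge2r^{3\alpha}$. Set $c_\alpha=1/(2\log(w+1))$ and $\kappa=\ell-r$.

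*Types.* Draw $\kappa$ independent codewords. For $i\le m$, let $\mathbf y_i\in\mathbb R^\kappa$ collect their $i^{\text{th}}$ entries. Let $\boldsymbol\phi_i\in\mathbb R^{J\lambda+1}$ be row $i$ of $\boldsymbol\Phi$ with a 1 appended.

The *type* $\theta_i$ lists the $\kappa$ integer parts and the $\kappa J$ indices used in coordinate $i$. By (1), the secrets determine a matrix $\mathbf V^\theta$ for each type, with entries of magnitude at most $R$, such that

$$\mathbf y_i=\mathbf V^{\theta_i}\boldsymbol\phi_i.$$

Call a type *regular* if its indices sum to at most $Q$. If they sum to more, they dominate a vector of nonnegative integers with sum $Q+1$. Hence some $\theta_i$ is irregular with probability at most $m(\kappa J\eta)^{Q+1}$. This is at most $\gamma/4$ for a large enough constant $Q$.

For large $r$, the number of regular types is at most

$$(w+1)^\kappa(\kappa J+1)^Q\le\sqrt K\,(\log r)^{\mathcal O(1)}\le K.$$

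Identify them with distinct elements of $\mathbb Z_K$, and put $\mathbf V^\theta=\mathbf 0$ for unused elements. Condition on the codewords and the choices that produced them, and assume that all types are regular.

*A balanced mixture.* Since $K(J\lambda+1)\le r$, we can choose $K$ disjoint blocks of $J\lambda+1$ coordinates in $\mathbb R^r$, indexed by $\mathbb Z_K$. Let $\mathbf W^k\in\mathbb R^{\kappa\times r}$ equal $\mathbf V^{k-\beta}$ on block $\beta$, and zero outside the blocks.

To draw a labeled coefficient vector, choose $i\le m$, $\beta\in\mathbb Z_K$ and $\mathbf z\in[0,1]^r$ independently and uniformly. Place $\boldsymbol\phi_i$ in block $\beta$, add $\tau\mathbf z$, and call the result $\mathbf a$. Give it the label $k=\beta+\theta_i$.

The label is uniform on $\mathbb Z_K$, and given the label, $\mathbf a$ has a density. Moreover,

$$\|\mathbf W^k\mathbf a-\mathbf y_i\|_\infty=\tau\|\mathbf W^k\mathbf z\|_\infty\le\frac1{2R}.\tag{4}$$

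Draw $n$ such vectors independently, and set

$$\mathbf U^k=\begin{bmatrix}\mathbf I\\ \mathbf W^k\end{bmatrix}+\sigma\mathbf Z^k,$$

where $\mathbf Z^k$ has independent uniform entries. By Lemma 3, the algorithm succeeds with probability at least $\gamma$ when run on the columns $\mathbf U^k\mathbf a$.

Let $\mathbf C^k$ be the top $r\times r$ block of $\mathbf U^k$, and replace each $\mathbf a$ of label $k$ by $(\mathbf C^k)^{-1}\mathbf a$. As before, this changes the joint law by $o(1)$ in total variation as $\sigma\to0$. Call the resulting matrix $\mathbf Y$. The top $r$ entries of each column are now exactly $\mathbf a$, and the bottom $\kappa$ entries tend to $\mathbf W^k\mathbf a$.

*Applying Lemma 4.* Declare the top $r$ rows fixed. They can be generated from $\boldsymbol\Phi$ alone, since drawing $\mathbf a$ does not require its label. Declare the bottom entries of each column free, and match them to the corresponding $\mathbf y_i$.

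The matching is injective unless some $i$ is drawn twice, which has probability at most $n^2/(2m)\le\gamma/4$. Outside this event, (4) gives (i) for small $\sigma$.

Almost surely, any $r+1$ of the vectors $\mathbf a$ have rank $r$, and so satisfy just one linear relation up to scale. Changing a free row can violate that relation. This gives (ii).

After subtracting the probabilities of an irregular type and of a repeated index, Lemma 4 applies with $\gamma'=\gamma/4$ for small enough $\sigma$. This again contradicts Lemma 2. □
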